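# Recovering the Tree from a Single Network: Sharp Thresholds for Phylogenetic Latent Space Models under Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phylogenetic latent space models generate the node features of a network by Brownian motion along an unknown tree. Existing theory learns this tree by letting the number of networks diverge. We ask whether one large network can suffice, and show that the answer depends on the curvature of the latent space. We consider a Yule tree with birth rate $b\to\infty$, a latent space of dimension $K\ge2$ with known constant curvature $-\kappa\le0$, a diffusion rate $\sigma^2=b/\lambda$, and a fixed number $M$ of networks. The loss is the largest error in the pairwise split times after a small fraction of the nodes is discarded, and it is averaged over the prior. Let $\zeta=(K-1)\sqrt\kappa$ and let $\Lambda$ be the Huber function. We prove that there are three sharp thresholds. If $\lambda<\Lambda(\zeta/2)$ or $\lambda>M\zeta^2/2$, no estimator asymptotically improves on a guess that ignores the data. If $\Lambda(\zeta/2)<\lambda<\Lambda(\zeta)$, the risk stays positive but becomes arbitrarily small when the intercept is a large constant. If $\Lambda(\zeta)<\lambda<M\zeta^2/2$, the posterior is consistent, even when the intercept and the diffusion rate are unknown. In particular, a single network determines its tree for an open set of rates if and only if $(K-1)\sqrt\kappa>1$. The results are information-theoretic, and the critical values themselves are not treated.

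## 1. Introduction

Latent space models place the nodes of a network in a metric space and make edges more likely between nearby nodes (Hoff et al., 2002). Pavone et al. (2025) proposed to explain the positions themselves, as the endpoints of a Brownian motion that branches along an unknown tree. The tree describes nested modules of nodes and is the main object of inference. For Euclidean features, they prove that it is identifiable and that its posterior is consistent when the set of nodes is fixed and the number $M$ of networks diverges.

In many applications only one network is available. Pavone et al. (2025) report limited posterior concentration in this case and suggest supplying node attributes. As a separate direction, they propose a hyperbolic latent space. Their proposal reflects a widely held view that negative curvature is the geometry of hierarchy (Krioukov et al., 2010; Smith et al., 2019). We show that the two issues are linked: negative curvature is what allows a single network to reveal its tree.

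We let the tree grow under its Yule prior and keep $M$ fixed. Recovery then requires a balance. If the features diffuse too slowly relative to the birth rate, unrelated lineages occupy the same region and even their exact positions do not tell them apart. If they diffuse too quickly, related lineages move so far apart that no edge joins them. In Euclidean space the first obstruction is always present. In hyperbolic space there is room between the two, and Theorem 1 locates its boundaries exactly. The theorem also finds a third threshold in between, which separates consistent recovery from recovery of all but a small constant fraction of the nodes. The latter is possible even with bounded average degree.

Several lines of work are related to ours. Recovery of a latent tree from observed traits is well understood when the number of traits grows with the tree (Daskalakis et al., 2011; Mossel et al., 2013; Gray et al., 2023). Here their number is fixed and they are not observed. Statistical work on curved latent spaces concerns positions, curvature and model specification (Shalizi and Asta, 2017; Li et al., 2023; Lubold et al., 2023; Gong et al., 2026), with no generating tree to recover. The advantage of hyperbolic space for representing a given tree is also established (Sarkar, 2011; Rawal and Vishwanath, 2026).

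The closest probabilistic results concern branching Brownian motion in the hyperbolic plane, where $\zeta=1$. Lalley and Sellke (1997) found the transition to local survival at branching rate $1/8$. Geldbach (2025) showed that the limiting empirical measure on the boundary reaches full dimension at rate $1/2$. These are our values $\Lambda(\zeta/2)$ and $\zeta^2/2$ in that case, and the latter is the entropy of Brownian motion (Kaimanovich, 1986). Those papers consider neither a network nor inference on the genealogy. To our knowledge, no previous result gives recovery of the tree in this model from a bounded number of networks.

Our proofs compare the truth with a posterior draw, using the symmetry known as the Nishimori identity (Zdeborová and Krzakala, 2016). In the sparse regime we combine it with a multiscale construction in the style of long-range percolation (Newman and Schulman, 1986; Koval et al., 2012). Section 2 presents the model and the main results, Section 3 states the intermediate results, and Section 4 discusses open questions. All proofs are in the Supplementary Material.

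## 2. Phylogenetic Latent Space Models with Curvature

### 2.1 Model formulation

Let $\mathbb X$ be the complete simply connected space of dimension $K\ge2$ and constant curvature $-\kappa\le0$, with distance $d$ and origin $o$. Put $\zeta=(K-1)\sqrt\kappa$, the exponential growth rate of the volume of balls.

The tree $\Upsilon$ is generated by a Yule process with birth rate $b$, started from one lineage and run to time $1$. Its $V$ leaves are the nodes, and they are labelled uniformly at random. Let $t_{uv}\in[0,1]$ be the time of the most recent common ancestor of $u$ and $v$, with $t_{vv}=1$. The variable $V$ is geometric with mean $e^b$, so $b=\log V+O_P(1)$.

Given $\Upsilon$, run $M$ independent branching Brownian motions along it. Each starts at $o$ and has generator $\sigma^2/2$ times the Laplace–Beltrami operator. Write $z_v^{(m)}$ for the position of leaf $v$ in the $m$-th of them, and $d_m(u,v)=d(z_u^{(m)},z_v^{(m)})$. Given the positions $\mathbf Z$, the edges are independent, with

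$$
y^{(m)}_{uv}\sim\mathrm{Bern}(\theta^{(m)}_{uv}),\qquad \operatorname{logit}\theta^{(m)}_{uv}=a-d_m(u,v).\tag{1}
$$

We observe only the networks $\mathbf Y=(\mathbf Y^{(1)},\dots,\mathbf Y^{(M)})$. For $\kappa=0$ this is the model of Pavone et al. (2025), apart from the initial branch above the first split. Their centering parameters cancel from (1).

We let $b\to\infty$ with

$$
\lambda=b/\sigma^2
$$

fixed. A typical branch has length of order $1/b$, so in this scaling the features move a distance of order one along it.

### 2.2 Measuring recovery of the tree

For two ultrametric trees of height one on the same nodes, possibly multifurcating, define

$$
L(\Upsilon,\tilde\Upsilon)=\min_{S\subseteq\{1,\dots,V\}}\ \max\Big\{1-\frac{|S|}{V},\ \max_{u,v\in S}|t_{uv}-\tilde t_{uv}|\Big\}.\tag{2}
$$

This is a trimmed version of the merge distortion of Eldridge et al. (2015), and it satisfies the triangle inequality. If $L\le\varepsilon$, then outside a fraction $\varepsilon$ of the nodes every split time is correct to within $\varepsilon$. Modules of all polynomial sizes are then recovered simultaneously, up to a shift of $\varepsilon$ in time. The loss does not require the correct ordering of splits that are only $O(1/b)$ apart.

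Let $\Upsilon'$ be a draw from the posterior given $\mathbf Y$, and define

$$
\mathcal R=\inf_{\hat\Upsilon}\mathbb E\,L(\hat\Upsilon,\Upsilon),\qquad \mathcal R_{\rm post}=\mathbb E\,L(\Upsilon',\Upsilon).
$$

The infimum is over all estimators, possibly randomized, so $\mathcal R\le\mathcal R_{\rm post}$. The star tree with $\hat t_{uv}=1/2$ for all $u\ne v$ ignores the data and has loss at most $1/2$. Thus $\mathcal R\le1/2$.

### 2.3 The phase diagram

The thresholds involve the Huber function

$$
\Lambda(x)=\max_{0\le q\le1}\Big(qx-\frac{q^2}2\Big)=\begin{cases}x^2/2,&0\le x\le1,\\ x-1/2,&x\ge1.\end{cases}
$$

**Theorem 1.** *Fix $K\ge2$, $\kappa\ge0$, $M\ge1$, $a\in\mathbb R$ and $\lambda>0$, all known. Let $\sigma^2=b/\lambda$ and $b\to\infty$.*

*(i) If $\lambda<\Lambda(\zeta/2)$, then $\mathcal R\to1/2$.*

*(ii) If $\Lambda(\zeta/2)<\lambda<\Lambda(\zeta)$, then $\liminf_b\mathcal R>0$ for every $a$, while $\lim_{a\to\infty}\limsup_b\mathcal R_{\rm post}=0$.*

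*(iii) If $\Lambda(\zeta)<\lambda<M\zeta^2/2$, then $\mathcal R_{\rm post}\to0$.*

*(iv) If $\lambda>M\zeta^2/2$, then $\mathcal R\to1/2$, even if the latent positions are revealed.*

Since $\Lambda(\zeta)\le\zeta^2/2$, with equality exactly when $\zeta\le1$, we obtain the following.

**Corollary 2.** *In the setting of Theorem 1, let $M=1$ and let $\lambda$ differ from the three thresholds. The tree can be estimated consistently in the loss (2) if and only if*

$$
\zeta>1\qquad\text{and}\qquad \zeta-\tfrac12<\frac b{\sigma^2}<\frac{\zeta^2}2 .
$$

*In that case the posterior is consistent.*

For example, with $K=3$ and $\kappa=1$ the three thresholds for a single network are $1/2$, $3/2$ and $2$. For every $\kappa>0$, the interval in (ii) is nonempty, and the interval in (iii) is nonempty once $M\ge2$.

**Remark 3.** *For $\kappa=0$ all three thresholds vanish and (iv) always applies. Once the positions are revealed, $a$ is irrelevant and $\sigma^2$ is only a scale. Hence no choice of these parameters permits recovery from a bounded number of Euclidean networks. This is compatible with the consistency theorem of Pavone et al. (2025), in which $M\to\infty$.*

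**Remark 4.** *If $\lambda<2\Lambda(\zeta/2)$ and $a$ is fixed, the expected number of edges is $O(e^b)$, which is the order of the number of nodes; see (S.11). Part (ii) therefore includes networks of bounded average degree.*

### 2.4 Unknown intercept and diffusion rate

In practice $a$ and $\sigma^2$ are assigned priors. This does not affect consistency, even if the prior charges the other phases.

**Proposition 5.** *Fix $K\ge2$, $\kappa>0$ and $M\ge1$. Draw $(a,\lambda)$, independently of the tree, from any fixed prior on $\mathbb R\times(0,\infty)$, and set $\sigma^2=b/\lambda$. Let $(\Upsilon',\lambda')$ be a posterior draw. On the event $\Lambda(\zeta)<\lambda<M\zeta^2/2$, we have $L(\Upsilon',\Upsilon)\to0$ and $\lambda'\to\lambda$ in probability as $b\to\infty$.*

## 3. Posterior Recovery and Its Limits

From now on we multiply time by $n=\sigma^2$. The tree then has height $n$ and birth rate $\lambda$, and the Brownian motions are standard. They escape at speed $\rho=\zeta/2$. The height of the common ancestor of $u$ and $v$ is $H_{uv}=n(1-t_{uv})$. A *clade of height $H$* is the set of leaves descending from one particle alive at time $n-H$.

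Primes refer to a joint posterior draw $(\Upsilon',\mathbf Z')$. Exchanging $(\Upsilon,\mathbf Z)$ and $(\Upsilon',\mathbf Z')$ preserves their joint law with $\mathbf Y$. A random set contains *almost all* nodes if its complement has size $o_P(V)$.

### 3.1 What the positions reveal

Below the entropy threshold, distant relatives cannot be close in all the networks at once.

**Lemma 6.** *Let $\lambda<M\zeta^2/2$ and $\varepsilon>0$. Within a set of almost all nodes, every pair satisfies $\max_m d_m(u,v)\ge2\rho H_{uv}-\varepsilon n$.*

Above this threshold, one cannot name even a remote relative of a typical node.

**Proposition 7.** *Let $\lambda>M\zeta^2/2$ and $\varepsilon\in(0,1)$. For any rule that observes $\mathbf Z$ and assigns to each node $v$ another node $\hat u(v)$, the expected number of $v$ with $t_{v,\hat u(v)}>\varepsilon$ is $o(e^b)$, uniformly over rules.*

### 3.2 What the edges reveal

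Most pairwise distances are too large to be read from their own edge. However, two configurations that explain the same network must agree on most of the edge mass inside every set of nodes. For a given network, call $\{u,v\}$ *distorted* if $|d(u,v)-d'(u,v)|>\sqrt b$.

**Lemma 8.** *Let $\kappa>0$ and $|a|\le\log b$. With probability tending to one, every set $G$ of nodes satisfies*

$$
\sum_{\{u,v\}\subseteq G\ \mathrm{distorted}}e^{-d(u,v)}\le b^4|G|.
$$

We apply this lemma to hubs, which are leaves that have stayed unusually close to one of their ancestors. When $\lambda>\Lambda(\zeta)$, a typical node has many edges to hubs at every macroscopic scale, and these hold it in place.

**Proposition 9.** *Let $\kappa>0$ and $\lambda>\Lambda(\zeta)$, and fix $a\in\mathbb R$, $\tau\in(0,1]$ and $\varepsilon>0$. Within a set of almost all nodes, $H_{uv}\le\tau n$ implies $\max_m d'_m(u,v)\le(2\rho\tau+\varepsilon)n$.*

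When $\lambda<\Lambda(\zeta)$, a typical node has only short edges. It reaches the hubs through a sequence of increasingly large clades.

**Proposition 10.** *Let $\Lambda(\zeta/2)<\lambda<\Lambda(\zeta)$, and let $a\to\infty$ with $a\le\log b$. Fix $\tau\in(0,1]$ and $\varepsilon>0$. Within a set of almost all nodes, $H_{uv}\le\tau n$ implies $H'_{uv}\le(\tau+\varepsilon)n$.*

### 3.3 Small components

The remaining obstruction is that isomorphic components can be exchanged without altering the data. It extends the familiar role of isolated nodes in community detection (Abbe, 2018).

**Proposition 11.** *Fix $a$. Let $I$ be the set of nodes whose component in the union of the $M$ networks has at most $(\log n)^{1/3}$ nodes. Then $\mathcal R\ge\frac12\mathbb E(|I|/V)-o(1)$. Moreover, $\mathbb E(|I|/V)\to1$ if $\lambda<\Lambda(\zeta/2)$, and $\liminf\mathbb E(|I|/V)>0$ if $\lambda<\Lambda(\zeta)$.*

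## 4. Conclusions

For a Yule tree, the possibility of learning the hierarchy from a few large networks depends on the latent geometry only through the volume growth rate $\zeta$. Additional networks raise the upper threshold linearly and leave the two lower thresholds unchanged. The theorem also identifies the scaling that is relevant for prior specification: $\sigma^2$ should be proportional to $\log V$, with a constant set by the curvature.

Our guarantees are averages over the Yule prior and assume known curvature. They concern the exact posterior, and we have not shown that it can be sampled, or its accuracy matched, in polynomial time. The behavior at the three critical values and the exact limiting risk in phase (ii) also remain open.

---

# Supplementary Material

## S1. Preliminaries

Constants $C,c$ may depend on $K,\kappa,M,\lambda$ and on the small parameters fixed in a proof, but not on $n$. We write "w.h.p." for "with probability tending to one", and drop the index $m$ when discussing one network. By (1),

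$$e^{-d(u,v)}/(1+e^{-a})\le\theta_{uv}\le e^{a-d(u,v)}.$$

**Geometry.** Let $\kappa>0$ and write $(x|y)_w=\frac12\{d(w,x)+d(w,y)-d(x,y)\}$. Hyperbolic space satisfies the four-point inequality (Bridson and Haefliger, 1999, Chapter III.H)

$$
d(x,y)+d(z,w)\le\max\{d(x,z)+d(y,w),\ d(x,w)+d(y,z)\}+C.\tag{S.1}
$$

Equivalently, $(x|z)_w\ge\min\{(x|y)_w,(y|z)_w\}-C/2$. By the law of cosines, the angle $\varphi$ between $x$ and $y$ at $w$ satisfies $\sin^2(\varphi/2)\le2e^{-2\sqrt\kappa(x|y)_w}$. Hence, if $x$ is fixed and the law of $y$ is invariant under rotations about $w$,

$$
\mathbb P\{(x|y)_w\ge s\mid d(w,y)\}\le Ce^{-2\rho s}.\tag{S.2}
$$

**Brownian motion.** Let $B_s$ be Brownian motion from $o$, and put $R_s=d(o,B_s)$. It is classical that $R_s/s\to\rho$ almost surely. By Davies and Mandouvalos (1988, Theorem 3.1), the transition density satisfies, uniformly in $s>0$ and $r=d(x,y)$,

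$$
p_s(x,y)\asymp s^{-K/2}(1+r+s)^{(K-3)/2}(1+r)\,e^{-(r+\rho s)^2/(2s)}.\tag{S.3}
$$

Spheres of radius $r\ge1$ have area of order $e^{2\rho r}$. So for $r,s\ge1$, the density of $R_s$ at $r$ is $e^{-(r-\rho s)^2/(2s)}$ up to factors polynomial in $r+s$.

Let $h$ be the Busemann function of a ray from $o$ through $y$, with $h(o)=0$. It has unit gradient and Laplacian $2\rho$, so $h(B_s)\sim N(\rho s,s)$. Also $d(B_s,y)\ge h(B_s)+d(o,y)$. Therefore, for all $q\ge0$,

$$
\mathbb E\,e^{-q\,d(B_s,y)}\le\exp\{-q\,d(o,y)-s(q\rho-q^2/2)\}.\tag{S.4}
$$

Applying (S.4) twice and optimizing over $q\in[0,1]$ gives

$$
\mathbb E\{e^{-d(u,v)}\mid\Upsilon\}\le e^{-2\Lambda(\rho)H_{uv}}.\tag{S.5}
$$

**Branching.** We use the many-to-one formula (Hardy and Harris, 2009),

$$\mathbb E\sum_vF(v)=e^{\lambda n}\,\tilde{\mathbb E}F(\text{spine}).$$

Under $\tilde{\mathbb P}$ the spine $X$ is a Brownian motion, from which independent copies of the branching process are launched at rate $2\lambda$. Since $Ve^{-\lambda n}$ converges in law to an exponential variable, any property that holds w.h.p. for the spine holds for almost all leaves. For every $\eta>0$, w.h.p. in each network,

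$$
\sup_{s\le n}|d(o,X(s))-\rho s|\le\eta n.\tag{S.6}
$$

This implies $d(X(s'),X(s))\ge\rho(s-s')-2\eta n$ for all $s'\le s$.

The size of a clade of height $H$ is geometric with mean $e^{\lambda H}$ and second moment at most $2e^{2\lambda H}$. We use two consequences.

- **(B1)** For any deterministic list of at most $n$ heights $H$, w.h.p. every clade of each listed height has at most $n^2e^{\lambda H}$ leaves. This is a union bound.
- **(B2)** If a property of a clade of height $H$ fails with probability $p$, the expected number of leaves in failing clades is at most $\sqrt{2p}\,e^{\lambda n}$. This is the Cauchy–Schwarz inequality.

**Lemma S.1.** *Let $\kappa>0$, $r\ge0$ and $\eta>0$, and run the branching process from $o$ for time $H$. Each of the following holds with probability $1-O(1/H)$.*

*(a) If $g=\lambda-(r-\rho)^2/2>0$, at least $e^{(g-\eta)H}$ particles have a position $z$ with $|d(o,z)-rH|\le\eta H$.*

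*(b) If $g=\lambda-(r+\rho)^2/2>0$ and $y$ is a given point with $d(o,y)=rH$, at least $e^{(g-\eta)H}$ particles are within $\eta H$ of $y$.*

*Proof.* We may assume $\eta<g$. Observe the process at multiples of a large constant $T$.

For (a), call a step from $x$ to $x'$ admissible if $rT\le d(x,x')\le rT+2$ and $(o|x')_x\le C_0$. Here $C_0$ is chosen, using (S.2), so that the second condition has conditional probability at least $1/2$. An admissible step increases the distance from $o$ by $rT+O(1)$, uniformly in $T$. For (b), call the $k$-th step admissible if it ends within distance $1$ of the point at distance $krT$ along the ray from $o$ through $y$.

By (S.3), in either case a lineage whose previous steps were admissible makes another admissible step with probability at least $\pi_T=e^{(g-\lambda)T+o(T)}$. Thin these steps independently so that the probability is exactly $\pi_T$. Let $N_k$ count the lineages retained for $k$ steps. Given the past, $N_{k+1}$ has mean $\mu N_k$ and variance at most $2e^{2\lambda T}N_k$, where $\mu=e^{\lambda T}\pi_T\ge e^{(g-\eta/2)T}$ for large $T$. Thus $N_k/\mu^k$ is a martingale bounded in $L^2$. The Paley–Zygmund inequality gives $\mathbb P(N_k\ge\mu^k/2)\ge c$ for all $k$.

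Now choose $H^*\in[\sqrt H,\sqrt H+T)$ with $H-H^*$ a multiple of $T$. With probability $1-O(1/H)$ there are at least $H$ particles at time $H^*$, and by (S.3) all are within $H^{2/3}$ of $o$. Start the construction independently from each of them, with its position in the role of $o$. At least one trial succeeds with probability at least $1-(1-c)^H$. The resulting error in position is $O(H/T)+O(H^{2/3})$, which is below $\eta H$ for large $T$ and $H$. ∎

**Lemma S.2.** *If $\lambda<\Lambda(2\rho)$, there are $q,\alpha\in(0,1)$ such that, with $v$ the spine leaf, $\Xi=\sum_{u\ne v}e^{-qd(u,v)}$ satisfies $\sup_n\tilde{\mathbb E}\,\Xi^\alpha<\infty$.*

*Proof.* Choose $q\in(0,1)$ with $\lambda<2q\rho-q^2/2$. Given the spine, (S.4) shows that a subtree launched at height $s$ contributes to $\Xi$ a mean of at most

$$\exp\{\lambda s-q\,d(X(n-s),X(n))-s(q\rho-q^2/2)\}.$$

Use subadditivity of $x\mapsto x^\alpha$, then Jensen's inequality, and then (S.4) for the spine. This gives

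$$\tilde{\mathbb E}\,\Xi^\alpha\le\int_0^\infty2\lambda\exp\{\alpha s(\lambda-2q\rho+q^2/2+\alpha q^2/2)\}\,ds,$$

which is finite for small $\alpha$. ∎

## S2. Proofs

### Proof of Lemma 6

Fix $\tau\in(0,1]$ and put $s=\tau n$. We show that, within a set of almost all nodes, no pair whose lineages split before time $s-\varepsilon n$ has $\max_md_m(u,v)\le2\rho(n-s)$. Taking $\tau$ in a finite grid and renaming $\varepsilon$ then proves the lemma.

Let $X_v$ be the ancestral path of $v$. Call $v$ regular if, in each network, $X_v$ satisfies (S.6) and $d(X_v(s),z_v)\le\rho(n-s)+\eta n$. Almost all leaves are regular. For a regular leaf, $(X_v(s)|z_v)_o\ge\rho s-\frac32\eta n$.

If $u,v$ are regular and $d(u,v)\le2\rho(n-s)$, then $(z_u|z_v)_o\ge\rho s-\eta n$. Two applications of (S.1) give $(X_u(s)|X_v(s))_o\ge\rho s-\frac32\eta n-C$. Hence $d(X_u(s),X_v(s))\le6\eta n$ for large $n$.

It remains to exclude this event for the spine. Condition on a regular spine, and consider a particle at time $s$ that left it at time $s'$. By Markov's inequality and (S.4) with $q=2\rho$, the particle is within $6\eta n$ of $X(s)$ in a given network with probability at most

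$$e^{12\rho\eta n-2\rho\,d(X(s'),X(s))}\le e^{16\rho\eta n-2\rho^2(s-s')}.$$

The expected number of particles with $s'\le s-\varepsilon n$ that are this close in all $M$ networks is therefore at most

$$\int_0^{s-\varepsilon n}2\lambda\exp\{(\lambda-2M\rho^2)(s-s')+16M\rho\eta n\}\,ds'.$$

Since $2M\rho^2=M\zeta^2/2>\lambda$, this tends to zero for small $\eta$. ∎

### Proof of Proposition 7

Regard the $M$ motions as one motion in $\mathbb X^M$, with transition density $P_s$. Let $\mathcal X$ be the tree together with the positions at all of its points. For a point $\xi$ of the tree, write $H_\xi$ for its height and $X_\xi$ for its position. When $V\ge2$, let $\mathcal X_{-v}$ be obtained by erasing the terminal branch of $v$, and let $\xi_v$ be the point where that branch was attached.

Births occur at rate $\lambda$ per unit length. Either offspring can be the erased one, and it has no further births with probability $e^{-\lambda H_\xi}$. The Mecke formula for the Poisson processes of births therefore gives, for $F\ge0$,

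$$
\mathbb E\sum_v\mathbf 1_{\{V\ge2\}}F(\mathcal X_{-v},\xi_v,z_v)=\mathbb E\int_{\mathcal X}\!\int2\lambda e^{-\lambda H_\xi}P_{H_\xi}(X_\xi,z)\,F(\mathcal X,\xi,z)\,dz\,d\xi.\tag{S.7}
$$

For each subtree $A$ rooted at time $\varepsilon n$, put

$$f_A(z)=\int_A2\lambda e^{-\lambda H_\xi}P_{H_\xi}(X_\xi,z)\,d\xi.$$

The guess $\hat u(v)$ selects one such subtree of $\mathcal X_{-v}$. It does so as a function of $(\mathcal X_{-v},z_v)$ and of independent randomness, which includes the labels. The guess succeeds only if $\xi_v$ lies in the selected subtree. By (S.7), the expected number of successes is at most $\mathbb E\int\max_Af_A(z)\,dz$.

Let $\phi(z)=e^{(\lambda-\delta)n}P_n(o,z)$ for a small $\delta>0$. We have

$$\max_Af_A\le\phi+\sum_Af_A\mathbf 1\{f_A>\phi\}.$$

The first term has integral $o(e^{\lambda n})$. By (S.7), the expected integral of the second is the expected number of leaves $v$ for which $\xi_v$ lies in some subtree $A(v)$ of $\mathcal X_{-v}$ and $f_{A(v)}(z_v)>\phi(z_v)$. It suffices to show that this event has vanishing probability for the spine.

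W.h.p. the spine satisfies (S.6) and launches nothing at heights below $1/n$. Use (S.3) and the inequality $(r+\rho s)^2/(2s)\ge2\rho r$, or the Gaussian density when $\kappa=0$. On (S.6), for $1/n\le s\le n$, they give

$$P_s(X(n-s),X(n))\le n^Ce^{-2M\rho^2s+4M\rho\eta n},\qquad P_n(o,X(n))\ge n^{-C}e^{-M(2\rho+\eta)^2n/2}.$$

By the Chapman–Kolmogorov equation, a subtree launched at height $s$ contributes to $f_{A(v)}(z_v)$ a conditional mean of

$$P_s(X(n-s),X(n))\int_0^s2\lambda e^{\lambda w}e^{-\lambda(s-w)}\,dw\le e^{\lambda s}P_s(X(n-s),X(n)).$$

The remaining part of the spine contributes at most $\int2\lambda P_s(X(n-s),X(n))\,ds$. Only heights in $[1/n,(1-\varepsilon)n]$ enter. By Markov's inequality, w.h.p.

$$f_{A(v)}(z_v)\le e^{\{(\lambda-2M\rho^2)(1-\varepsilon)+O(\eta)\}n},\qquad\phi(z_v)\ge e^{\{\lambda-2M\rho^2-\delta-O(\eta)\}n}.$$

Since $\lambda>2M\rho^2$, the first bound is the smaller one when $\delta$ and $\eta$ are small. ∎

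### Proof of Lemma 8

Let $\mathcal N$ be a maximal $1$-separated subset of the ball of radius $b^{3/2}$ about $o$, so that $\log|\mathcal N|=O(b^{3/2})$. W.h.p. $V\le e^{2b}$, and all positions in $\mathbf Z$ and $\mathbf Z'$ lie in this ball. For a set $G$ of nodes and maps $f,f':G\to\mathcal N$, define

$$F=\big\{\{u,v\}\subseteq G:\ d(f'_u,f'_v)\ge d(f_u,f_v)+\sqrt b-4\big\}.$$

There are $\exp\{O(kb^{3/2})\}$ triples $(G,f,f')$ with $|G|=k$.

Write $Y(F)$ and $\theta(F)$ for the sums of $y_{uv}$ and $\theta_{uv}$ over $F$. Given $\mathbf Z$, we have $\mathbb Ee^{Y(F)}\le e^{2\theta(F)}$ and $\mathbb Ee^{-Y(F)}\le e^{-\theta(F)/2}$. A union bound shows that w.h.p. all triples satisfy

$$\theta(F)/2-b^2|G|\le Y(F)\le2\theta(F)+b^2|G|.$$

The same holds with $\theta'$ in place of $\theta$, because $(\mathbf Z',\mathbf Y)$ has the law of $(\mathbf Z,\mathbf Y)$.

Take $f$ and $f'$ to be the nearest points of $\mathcal N$ to the positions in $\mathbf Z$ and $\mathbf Z'$. Then $F$ contains every pair in $G$ with $d'>d+\sqrt b$. Every pair in $F$ has $d'\ge d+\sqrt b-8$, and hence $\theta'\le\theta/8$ for large $b$. Therefore

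$$\theta(F)/2-b^2|G|\le Y(F)\le\theta(F)/4+b^2|G|.$$

It follows that $\theta(F)\le8b^2|G|$ and $\sum_Fe^{-d}\le8b^2(1+b)|G|$. Exchanging the two configurations bounds the sum of $e^{-d'}$ over pairs with $d>d'+\sqrt b$, and on these pairs $e^{-d}\le e^{-d'}$. Adding the two bounds proves the lemma. ∎

We record two consequences. Call two nonempty sets of nodes *tied* if at most a fraction $4b^{-2}$ of the pairs in their product is distorted.

- **(T1)** W.h.p., any sets $W,W'$ with $\min(|W|,|W'|)\exp(-\max_{W\times W'}d)\ge b^7$ are tied. To see this, take $G=W\cup W'$ in Lemma 8.
- **(T2)** For almost all $v$, the set $\{v\}$ is tied to every $W$ with $|W|\exp(-\max_{w\in W}d(v,w))\ge b^7$. Indeed, with $G$ the set of all nodes, Lemma 8 shows that the sum of $e^{-d}$ over distorted pairs at $v$ exceeds $b^5$ for at most $2V/b$ nodes $v$.

### Proof of Proposition 9

It suffices to treat one network. Put $H=\tau n$ and let $\eta$ be small.

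**Case $\rho>1$.** Set $r=\rho-1$ and $g=\lambda-1/2$. The hypothesis says that $g>\rho+r$.

In a clade of height $H$, the first split occurs after a time $O_P(1)$. Let $x$ be its position. For $i=1,2$, let $W_i$ be the set of leaves $w$ of the $i$-th subtree with $|d(x,z_w)-rH|\le\eta H$. Lemma S.1(a) gives $|W_i|\ge e^{(g-\eta)H}$ w.h.p.

The two subtrees are conditionally independent, and their laws are invariant under rotations about $x$. By (S.2) and Markov's inequality, w.h.p. at least half of the pairs in $W_1\times W_2$ have $(z_{w_1}|z_{w_2})_x\le\eta H$. For these pairs,

$$d(w_1,w_2)\ge(2r-4\eta)H.\tag{S.8}$$

By (B2), the clades of almost all leaves have these properties. Almost all leaves $v$ also satisfy $d(x,z_v)\le(\rho+\eta)H$ and (T2).

Take two such leaves $u,v$ in the same clade. Their distances to $W_1\cup W_2$, and all distances between $W_1$ and $W_2$, are at most $(\rho+r+2\eta)H$. For small $\eta$, therefore, $W_1$ is tied to $W_2$, and each of $\{u\},\{v\}$ is tied to both. Hence some pair $(w_1,w_2)$ satisfies (S.8) and has none of these five distances distorted. Applying (S.1) to the positions in $\mathbf Z'$ gives

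$$d'(u,v)\le2(\rho+r+2\eta)H-(2r-4\eta)H+3\sqrt b+C=(2\rho+8\eta)H+o(n).$$

**Case $\rho\le1$.** Set $r=\min(\rho,1-\rho)$ and $g=\lambda-(r+\rho)^2/2$. The hypothesis says that $g>\rho-r$. Fix an integer $J>r/g$ before choosing $\eta$.

For a leaf $v$, let $x$ be the position of its ancestor at height $H$. For $0\le j\le J$, let $y_j$ be the point at distance $rHj/J$ along the ray from $x$ through $z_v$. Let $W_j(v)$ consist of the leaves of the clade within $\eta H$ of $y_j$. The set $W_0(v)$ depends only on the clade.

For the spine, consider the first subtree launched after time $n-H$. It starts after a delay $O_P(1)$ and at distance $O_P(1)$ from $x$. Given its starting time and position, it is independent of the spine and hence of the points $y_j$. Lemma S.1(b) applied to this subtree shows that, for almost all $v$, we have $|W_j(v)|\ge e^{(g-\eta)H}$ for every $j$. Almost all $v$ also satisfy $|d(x,z_v)-\rho H|\le\eta H$ and (T2).

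Consider the sequence $\{v\},W_J(v),\dots,W_0(v)$. Distances across its first step are at most $(\rho-r+2\eta)H$. Distances across each later step are at most $(r/J+2\eta)H$. Consecutive sets are therefore tied for small $\eta$.

For two such leaves $u,v$ in the same clade, join their sequences at $W_0$ and choose a uniform node from each set independently. With positive probability none of the $2J+2$ consecutive pairs is distorted. The triangle inequality gives

$$d'(u,v)\le2\rho H+4(J+1)\eta H+o(n).$$

In both cases, taking $\eta$ small completes the proof. ∎

### Proof of Proposition 10

We use only the first network, and may assume $\tau+\varepsilon<1$. Choose $r\in[0,\rho)$ as follows, and put $g=\lambda-(\rho-r)^2/2$.

- If $\rho\le1$, take $r=0$.
- If $\rho>1$ and $\lambda\le2\rho-3/2$, take $r=\rho-1$.
- If $\rho>1$ and $\lambda>2\rho-3/2$, take $r\in(\rho-1,\rho)$ such that $g=2r$. This is possible by continuity, since $\lambda<2\rho$.

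In all cases $g>r$, and if $\rho>1$ then also $g\le2r$.

**Step 1: a hierarchy of hubs.** Fix a small $\delta>0$. Put $\eta=\delta^2$, $\bar g=g-2\eta$ and $\bar r=r+\eta$. Let $H_0=\sqrt a$ and $H_i=(1+\delta)^iH_0$. Let $j=O(\log n)$ be the first index with $H_j\ge\tau n$. For small $\delta$ we have $H_j\le n$.

A clade of height $H_i$ has *level* $i$. Its *root position* is the position of its ancestor at that height. Its *parent* is the clade of level $i+1$ containing it, of which it is a *child*. A clade of level $i$ is *near* if its root position is within $(\rho+\eta)\delta H_i$ of that of its parent. It is *slow* if this distance is at most $\bar r\delta H_i$. Slow clades are near. Define

$$w_0=\lceil e^{\bar gH_0}\rceil,\qquad k_i=\lceil e^{\bar g\delta H_i}\rceil,\qquad w_{i+1}=k_iw_i,$$

$$\pi_i=\tfrac12\exp\{-2\bar rH_i-2(\rho+\eta)\delta H_i\},\qquad\mu_i=w_i^2\pi_i.$$

Then $w_i\ge e^{\bar gH_i}$ and $\mu_i\ge\frac12e^{\{\nu-O(\delta)\}H_i}$, where $\nu=2(g-r)>0$.

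Realize the edges as $y_{uv}=\mathbf 1\{U_{uv}\le\theta_{uv}\}$ with independent uniform variables $U_{uv}$. A pair with $H_i<H_{uv}\le H_{i+1}$ is a *bridge* if $U_{uv}\le\pi_i$. We now define good clades and their hubs recursively. "First" refers to a planar order of the tree that is independent of the positions and the edges.

- A clade of level $0$ is *good* if it is a clique and has at least $w_0$ leaves within $\bar rH_0$ of its root position. The first $w_0$ of these are its *hubs*.
- In a clade of level $i+1$, the first $k_i$ good slow children are *selected*, or all of them if there are fewer. The clade is *good* if it has $k_i$ selected children and any two of its good near children have at least $\mu_i/2$ bridges between their hub sets. Its *hubs* are those of its selected children.

A good clade of level $i$ has $w_i$ hubs, all within $\bar rH_i$ of its root position. The choice of $\pi_i$ thus ensures that every bridge between hubs of good near siblings is an edge.

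We claim that a clade of level $i$ fails to be good with probability at most $C/H_i$, with $C$ independent of $i$. At level $0$, Lemma S.1(a) supplies the hubs. With probability $1-O(1/H_0)$ the clade has at most $e^{2\lambda H_0}$ leaves and diameter $O(H_0)$. Each edge is then absent with probability at most $e^{O(H_0)-H_0^2}$, so the clade is a clique with the required probability.

At level $i+1$, Lemma S.1(a) gives at least $e^{(g-\eta)\delta H_i}$ slow children with probability $1-O(1/H_i)$. Given their root positions, they are good independently, each with probability at least $1/2$ by induction. By Chebyshev's inequality, at least $k_i$ of them are good with probability $1-O(1/H_i)$. The bridges between distinct children are independent of the children themselves. By Chernoff's inequality, some pair of good near children has too few bridges with probability at most $2e^{2\lambda\delta H_i}e^{-\mu_i/8}$. This proves the claim.

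Call a leaf *anchored at level $l$* if its clades of levels $0,\dots,l$ are good and those of levels $0,\dots,l-1$ are near. By (S.3), a clade of level $i$ fails to be near with probability at most $Ce^{-cH_i}$. Since $\sum_iH_i^{-1/2}\to0$, (B2) and the many-to-one formula show that almost all leaves are anchored at level $j$.

The hubs of a good clade of level $l$ are anchored at level $l$. By induction, any two leaves of that clade that are anchored at level $l$ are joined by a path inside it with at most $2^{l+1}-1$ edges.

**Step 2: the case $\rho\le1$.** Let $l=O(\log\log n)$ be the first level with $H_l\ge\log^2n$. By Lemma S.2, the spine leaf has an edge with $d>\sqrt n$ with probability at most

$$\tilde{\mathbb E}\min\{1,e^{a-(1-q)\sqrt n}\,\Xi\}\le Ce^{-c\sqrt n}.$$

The posterior draw has the same law as the truth. So only $O_P(e^{\lambda n-c\sqrt n})$ nodes have an edge with $d'>\sqrt n$. By (B1), clades of level $l$ have size $e^{O(\log^2n)}$. Hence, for almost all $v$, the clade of level $l$ containing $v$ has no such node. If $v$ is also anchored at level $j$, every hub $w$ of this clade satisfies

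$$d'(v,w)\le2^{l+1}\sqrt n=o(n).$$

For $l\le i<j$, consider the hub sets of the clades of $v$ at levels $i$ and $i+1$. Each has at least $e^{\bar gH_i}$ elements. Since $r=0$, distances between them are at most $\{(\rho+\eta)\delta+3\eta\}H_i$. For small $\delta$, they are tied by (T1).

Take two such leaves $u,v$ in the same clade of level $j$. Choose independent uniform hubs from the clades of $u$ at levels $l,\dots,j$, and then from those of $v$ at levels $j-1,\dots,l$. There are $O(\log n)$ consecutive pairs, so some choice has none distorted. Since $\sum_{i<j}H_i\le H_j/\delta$ and $\eta=\delta^2$,

$$d'(u,v)\le2(\rho+\eta+3\delta)H_j+o(n)\le\{2\rho\tau+O(\delta)\}n.$$

We have $\lambda<\Lambda(\zeta)\le\zeta^2/2$, so Lemma 6 with $M=1$ applies to the first network of the posterior draw. For small $\delta$, it yields $H'_{uv}\le(\tau+\varepsilon)n$ within a set of almost all nodes. This proves the proposition when $\rho\le1$.

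From now on let $\rho>1$, so that $0<\nu\le g<\lambda$. Put $\tau'=\tau+\varepsilon$. We show that few nodes suffice to separate the clades of $\Upsilon'$ in the network, whereas many are needed to split a true clade.

**Step 3: a small separator.** We claim that w.h.p. there is a set $Q$ of nodes that meets every edge with $H'_{uv}>\tau'n$ and satisfies

$$|Q|\le\exp\{\lambda n-(\lambda-\nu)\tau'n+o(n)\}.\tag{S.9}$$

By equality in law, it suffices to prove this for the true tree. Put $q=\rho-r\in(0,1]$. For a pair with common ancestor at height $s$, let $R$ and $\tilde R$ be the distances from that ancestor to the two leaves. Since $\rho>1$, (S.2) shows that the edge probability given $R,\tilde R$ is at most $Ce^{a-R-\tilde R}$.

Call the pair ordinary if $q=1$, or if $q<1$ and $R,\tilde R>rs$. By (S.4), we have $\mathbb Ee^{-R}\le e^{-(r+q^2/2)s}$ when $q=1$. When $q<1$,

$$\mathbb E(e^{-R};R>rs)\le e^{-(1-q)rs}\,\mathbb Ee^{-qR}\le e^{-(r+q^2/2)s}.$$

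Note that $\lambda-2r-q^2=\nu-\lambda$. The expected number of ordinary edges with height above $\tau'n$ is therefore at most

$$Ce^{a+\lambda n}\int_{\tau'n}^\infty e^{-(\lambda-\nu)s}\,ds.$$

Put one endpoint of each such edge in $Q$.

If $q<1$, also put in $Q$ every leaf that lies within distance $rs$ of one of its ancestral branch points at some height $s>\tau'n$. By (S.4), $\mathbb P(R_s\le rs)\le e^{-q^2s/2}$. In this case $g=2r$, so $q^2/2=\lambda-\nu$. The expected number of added leaves is thus at most $e^{\lambda n}\int_{\tau'n}^\infty2\lambda e^{-(\lambda-\nu)s}\,ds$. Markov's inequality gives (S.9).

**Step 4: bridges are spread out.** Put $N_i=k_i\mu_i=w_iw_{i+1}\pi_i\ge1$. The sequence $w_{l+1}\pi_l$ is nonincreasing for large $n$. Indeed, $\bar g\le2r\le2\rho$, so the ratio of consecutive terms is at most

$$2\exp\{[\bar g(1+\delta)-2\bar r-2(\rho+\eta)\delta]\,\delta H_l\}\le2e^{-2\eta\delta H_l}\le1.$$

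Let $i\le l<j$, and let $A$ be a clade of level $i$ inside a good near clade $A_1$ of level $l$. At most $w_i$ hubs of $A_1$ lie in $A$. Count the bridges from these hubs to the hubs of either

- any one good near sibling of $A_1$, or
- all selected siblings of $A_1$ together.

Given the tree, the positions and the variables $U_{uv}$ inside clades of level $l$, each count is binomial with mean at most $w_iw_{l+1}\pi_l\le N_i$. W.h.p. there are only $e^{O(n)}$ such counts. By Chernoff's inequality, w.h.p.

$$\text{every such count is at most }n^2N_i.\tag{S.10}$$

**Step 5: true clades are not split.** Color each node by its clade of height $\tau'n$ in $\Upsilon'$. Every edge with endpoints of different colors meets $Q$. Give a good clade of level $0$ the color of its first hub. Give a good clade of higher level a most frequent color among its selected children.

Call a clade of level $0$ *dirty* if it meets $Q$. A good clade of level $0$ that is not dirty is monochromatic, because it is a clique. Call a selected child of a good clade *dissenting* if its color differs from that of its parent. Let $\beta_i$ be the number of dissenting clades of level $i$, and put

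$$T_l=|Q|N_0+\sum_{i<l}\beta_iN_i.$$

Consider a bridge between hubs of two good near siblings of level $l$ that have different colors. It must have an endpoint in a dirty clade, or in a dissenting clade of level below $l$. Otherwise each endpoint would have the color of its clade of level $l$. The bridge would then be an edge with endpoints of different colors that avoids $Q$.

A dissenting clade of level $l$ differs in color from at least $k_l/2$ selected siblings. It therefore has at least $N_l/4$ such bridges to selected siblings. Each bridge is counted at most twice. By (S.10), $\beta_lN_l/4\le2n^2T_l$, so $T_{l+1}\le(1+8n^2)T_l$. Since $j=O(\log n)$ and $N_0=e^{o(n)}$,

$$T_l\le e^{o(n)}|Q|\qquad\text{for all }l\le j.$$

Now let $A$ be a good clade of level $l+1\le j$ that has a good near child of a different color. This child has at least $\mu_l/2$ bridges to a selected sibling with the color of $A$. By (S.10), the part of $T_l$ contributed by nodes and clades inside $A$ is at least $\mu_l/(2n^2)$. There are consequently at most $2n^2T_l/\mu_l$ such clades $A$. By (B1), (S.9) and $H_l<\tau n$, the number of leaves they contain is at most

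$$e^{o(n)}|Q|\,e^{\lambda H_{l+1}}/\mu_l\le\exp\{\lambda n-(\lambda-\nu)\varepsilon n+O(\delta n)\}.$$

For small $\delta$ this is $o_P(V)$, even after summing over $l$. Dirty clades contain at most $e^{o(n)}|Q|=o_P(V)$ leaves.

Every remaining leaf anchored at level $j$ has the color of its clade of level $j$. Two such leaves with $H_{uv}\le\tau n$ therefore have the same color, which means $H'_{uv}\le\tau'n$. ∎

### Proof of Proposition 11

**The risk bound.** Put $k=(\log n)^{1/3}$. For large $n$ there are at most $n$ isomorphism types of $M$-layer components with at most $k$ nodes. Discard the types with fewer than $V/n^3$ copies, which removes $o(V)$ nodes from $I$. Fix isomorphisms between the copies of each retained type, and permute these copies uniformly and independently across types.

This defines a random automorphism $\pi$ of $\mathbf Y$. Let $\Upsilon^\pi$ be the tree with split times $t^\pi_{uv}=t_{\pi(u)\pi(v)}$. The posterior is invariant under automorphisms of $\mathbf Y$, so $(\Upsilon^\pi,\mathbf Y)$ has the law of $(\Upsilon,\mathbf Y)$. The triangle inequality gives

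$$2\mathcal R\ge\mathbb E\,L(\Upsilon,\Upsilon^\pi).$$

Fix a small $\varepsilon>0$, and let $u,v$ lie in different retained components. Given $\pi(u)$, the node $\pi(v)$ is uniform on at least $V/n^3-1$ nodes. By (B1), on an event of probability tending to one, all such pairs satisfy

$$\mathbb P(t^\pi_{uv}>\varepsilon\mid\Upsilon,\mathbf Y)\le e^{-\lambda\varepsilon n/2}.$$

Clades of height $\sqrt n$ have $e^{o(n)}$ leaves. Hence all but $o_P(V)$ retained nodes $v$ have the following property: $t^\pi_{uv}\le\varepsilon$ for every retained $u$ that lies in the same clade of height $\sqrt n$ but in another component. For these pairs, $t_{uv}\ge1-n^{-1/2}$.

A set $S$ on which $|t-t^\pi|\le1-2\varepsilon$ can thus contain at most $k$ nodes with this property from each clade. There are $O_P(Ve^{-\lambda\sqrt n})$ clades of height $\sqrt n$, so $|S\cap I|=o_P(V)$ uniformly in $S$. It follows that $L(\Upsilon,\Upsilon^\pi)\ge|I|/V-2\varepsilon-o_P(1)$. Letting $\varepsilon\to0$ gives the risk bound.

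**The case $\lambda<\Lambda(\rho)$.** Take $H=(\log k)/(2\lambda)$, which tends to infinity. The clade of height $H$ containing the spine has mean size at most $2e^{\lambda H}=2\sqrt k$, so w.h.p. its size is at most $k$. By (S.5), the expected number of edges leaving it is at most

$$2Me^{a+\lambda H}\int_H^\infty2\lambda e^{\{\lambda-2\Lambda(\rho)\}s}\,ds=O\big(e^{2\{\lambda-\Lambda(\rho)\}H}\big)\to0.$$

Thus $I$ contains almost all nodes.

**The case $\lambda<\Lambda(2\rho)$.** Since $1-\theta_{uv}\ge\exp(-e^{a-d(u,v)})$, the spine leaf is isolated in all networks with probability at least

$$\tilde{\mathbb E}\exp\Big(-e^a\sum_m\sum_{u\ne v}e^{-d_m(u,v)}\Big).$$

By Lemma S.2 the double sum is tight, so this probability is at least a constant $c_a>0$. Hence $\mathbb E|I|\ge c_ae^{\lambda n}$. As $\mathbb EV^2\le2e^{2\lambda n}$, the Cauchy–Schwarz inequality gives $\mathbb E(|I|/V)\ge c_a^2/2$. ∎

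### Proof of Theorem 1

Part (i) and the lower bound in (ii) follow from Proposition 11 and $\mathcal R\le1/2$.

For (iii), combine Proposition 9 with Lemma 6 applied to the posterior draw. For all $\tau$ and $\varepsilon$, within a set of almost all nodes, $H_{uv}\le\tau n$ implies $H'_{uv}\le(\tau+\varepsilon)n$. Taking $\tau$ in a grid of mesh $\varepsilon$ gives $H'_{uv}\le H_{uv}+2\varepsilon n$ within a set of almost all nodes. Exchanging the truth and the draw gives the reverse inequality. Hence $L(\Upsilon,\Upsilon')\to0$ in probability, and therefore in mean.

In (ii), the same argument with Proposition 10 gives $\mathcal R_{\rm post}\to0$ along every sequence with $a\to\infty$ and $a\le\log b$. If the iterated limit in (ii) were not zero, a diagonal choice of $(a,b)$ would contradict this.

For (iv), we may suppose that the estimator observes $\mathbf Z$, since $\mathbf Y$ can be simulated from $\mathbf Z$. Partition the nodes into blocks by the equivalence relation $\hat t_{uv}>1/2$. Let $\hat u(v)$ be a uniform other member of the block of $v$, or an arbitrary other node if the block is a singleton.

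Suppose $L(\hat\Upsilon,\Upsilon)\le1/2-\varepsilon$, and let $S$ attain the minimum in (2), so that $|S|\ge V/2$. Two nodes of $S$ in the same block have $t_{uv}>\varepsilon$. Two nodes of $S$ with $t_{uv}>1-\varepsilon$ lie in the same block. The number of blocks meeting $S$ is therefore at most the number of lineages at time $(1-\varepsilon)n$, which is $o_P(V)$. Summing over these blocks $G$, the conditional expected number of nodes with $t_{v,\hat u(v)}>\varepsilon$ is at least

$$\sum_G\frac{|G\cap S|(|G\cap S|-1)}{|G|}\ge\frac{|S|^2}V-o_P(V)\ge\frac V4-o_P(V).$$

Proposition 7 then forces $\mathbb P\{L(\hat\Upsilon,\Upsilon)\le1/2-\varepsilon\}\to0$ for every sequence of estimators. Thus $\mathcal R\to1/2$. ∎

### Proof of Proposition 5

Let $\mathcal E$ be the number of edges in the first network, and put $\psi=\Lambda(\rho)$. For fixed $(a,\lambda)$, (S.5) gives

$$\mathbb E\,\mathcal E\le e^{a+\lambda n}\int_0^n\lambda e^{(\lambda-2\psi)s}\,ds.\tag{S.11}$$

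If $\lambda>2\psi$, apply Lemma S.1(a) with $r=\max(\rho-1,0)$, for which $g-r=\lambda-\psi$. It gives $e^{(g-\eta)n}$ leaves at mutual distances at most $2(r+\eta)n$. Hence $\mathcal E\ge e^{\{2(\lambda-\psi)-5\eta\}n}$ w.h.p. Together with (S.11), this shows that for every $(a,\lambda)$,

$$\max\{1,b^{-1}\log\mathcal E\}\to\chi(\lambda):=\max\{1,2-2\psi/\lambda\}$$

in probability. By dominated convergence the same holds under the prior.

The truth and the posterior draw share $\mathcal E$, so $\chi(\lambda')-\chi(\lambda)\to0$ in probability. The function $\chi$ is nondecreasing, and it is strictly increasing above $2\psi$. By convexity, $2\psi\le\Lambda(\zeta)$. Hence $\lambda'\to\lambda$ on the event that $\lambda$ lies in the open interval of the proposition. On that event, $\lambda'$ also lies in the interval w.h.p.

The proof of Lemma 8 is written in terms of $b$ and allows the two configurations to have different parameters. It requires only that $|a|,|a'|\le\log b$ and that all positions lie in the ball of radius $b^{3/2}$, both of which hold w.h.p. The proof of Proposition 9 uses only that lemma and properties of the true configuration. Lemma 6 uses only properties of the configuration to which it is applied.

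By dominated convergence, on the event in question and within a set of almost all nodes,

$$1-t_{uv}\le\tau\quad\Longrightarrow\quad2\rho\,\sigma'^2(1-t'_{uv})\le2\rho\,\sigma^2\tau+\varepsilon b.$$

The same holds with the truth and the draw exchanged. Since $\sigma'^2/\sigma^2\to1$, the grid argument in the proof of Theorem 1(iii) completes the proof. ∎
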